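# The Integrated Mean Squared Error of Gamma Kernel Estimators under Arbitrary Right Censoring

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study gamma kernel estimators of a lifetime density $f$ and of its hazard rate from independently right censored data. The known expansion of their integrated mean squared error contains a variance integral that is infinite under heavy censoring. We give an expansion on the whole half-line that holds for every censoring distribution not concentrated at zero. It applies whenever $xf''(x)$ is square integrable and the bandwidth satisfies $n^{-2}\le b\to0$; the hazard error is weighted by the squared estimated survival function. The variance term is an expected weighted sum of squared Kaplan–Meier jumps, whose order we find for every lifetime density and censoring distribution. Under the same assumptions, this gives necessary and sufficient conditions for the classical expansion and for the rate $n^{-4/5}$. For proportional Weibull censoring we compute the variance constant at every censoring proportion. The rate changes at one half.

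*Key words and phrases.* Asymmetric kernels, Kaplan–Meier weights, heavy censoring, integrated mean squared error, hazard rate.

*MSC:* 62G07, 62G20, 62N02.

## 1 Introduction

In a follow-up study, a lifetime is often known only to exceed a censoring time. Its density can then be estimated by smoothing the jumps of the Kaplan–Meier estimator. Symmetric kernels lose mass near the origin, which the gamma kernels of Chen (2000) avoid. Bouezmarni, El Ghouch and Mesfioui (2011) adapted these kernels to censored data. For a twice continuously differentiable density $f$, a censoring survival function $\bar G$, and bandwidths with $\log^2n/(nb^{3/2})\to0$, their main theorem states that the integrated mean squared error of the density estimator is

$$
b^2\!\int B^2+n^{-1}b^{-1/2}\!\int V+o(b^2+n^{-1}b^{-1/2}),\qquad
B(x)=\tfrac12xf''(x),\quad V(x)=\frac{f(x)}{\sqrt{4\pi x}\,\bar G(x)}. \tag{1}
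$$

They give a parallel formula for the hazard rate.

Their proof uses the representation of Lo, Mack and Wang (1989), which holds on a fixed interval at whose right end a positive fraction of the subjects is still at risk. The integrated error results of Marron and Padgett (1987) and Müller and Wang (1994) have the same restriction. More recently, Breuil and Kaakaï (2025) proved a two-term expansion for the gamma-smoothed Nelson–Aalen estimator whenever $b\to0$ and $nb^{1/2}\to\infty$, for uncensored data on a compact interval. Ouimet (2026) obtained $L^p$ rates for the unmodified gamma kernel, for uncensored data and compactly supported densities. On the whole line, Kaplan–Meier integrals are covered by the limit theorems of Gill (1983), Stute (1995) and Akritas (2000), which require a finite asymptotic variance.

This leaves out ordinary situations. The integral $\int V$ is already infinite when lifetimes and censoring times have the same exponential distribution. The last few Kaplan–Meier jumps can then matter as much as all the others.

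In this paper we prove an expansion with no condition on the tail of the censoring distribution. Suppose that $\int B^2<\infty$, that censoring is not concentrated at zero, and that $n^{-2}\le b\to0$. Then the error on the whole half-line is

$$
(1+o(1))\Big(b^2\!\int B^2+b^{-1/2}Q\Big),
$$

where $Q$ is an expected weighted sum of squared jumps. The remainder is uniform over a large class of censoring distributions. We evaluate $Q$ and deduce exactly when (1) is true; finiteness of its two integrals is not sufficient. The hazard estimator is treated on its whole domain with a weighted loss, and on compact intervals without weight. To our knowledge, no expansion of this generality was previously available, for gamma or for symmetric kernels.

Section 2 defines the estimators and their risks. Section 3 states the asymptotic results, and Section 4 applies them to the two simulation models of Bouezmarni et al. The proofs are in the Appendix.

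## 2 Methodology

The lifetimes $T_1,\dots,T_n$ are i.i.d. with density $f$ on $(0,\infty)$ and survival function $S=1-F$. The censoring times $C_1,\dots,C_n$ are i.i.d., independent of the lifetimes, with an arbitrary distribution $G$ on $[0,\infty]$. Atoms are allowed. We observe $X_i=T_i\wedge C_i$ and $\delta_i=1\{T_i\le C_i\}$.

Put $\bar G=1-G$, $\bar H=1-H=S\bar G$ and $\tau=\sup\{t:S(t)>0\}$. The hazard rate is $h=f/S$ on $[0,\tau)$, and we set $h=0$ afterwards. Let

$$
Y(t)=\#\{i:X_i\ge t\},\qquad N(t)=\#\{i:X_i\le t,\ \delta_i=1\},\qquad \zeta=\max_iX_i .
$$

The product-limit estimator is $\tilde S(t)=\prod_{s\le t}\{1-\Delta N(s)/Y(s)\}$. As in Efron (1967) and Bouezmarni et al. (2011), the remaining mass is placed at the largest observation, so that $\hat S(t)=\tilde S(t)1\{t<\zeta\}$. Let $U_1<\dots<U_J=\zeta$ be the atoms of $\hat F=1-\hat S$, and let $W_1,\dots,W_J$ be their masses.

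The gamma kernel is

$$
k_t(x)=\frac{t^{\rho-1}e^{-t/b}}{b^{\rho}\,\Gamma(\rho)},\qquad
\rho=\begin{cases}x/b,&x\ge2b,\\ 1+x^2/(4b^2),&0\le x<2b,\end{cases}
$$

and the estimators are

$$
\hat f_b(x)=\sum_{j=1}^JW_jk_{U_j}(x),\qquad \hat h_b(x)=\frac{\hat f_b(x)}{\hat S(x)}\quad(x<\zeta).
$$

The denominator of $\hat h_b$ vanishes from $\zeta$ on, so a global hazard risk needs a convention. We use

$$
\mathrm{IMSE}(\hat f_b)=\mathbb E\int_0^\infty(\hat f_b-f)^2,\qquad
\mathrm{IMSE}(\hat h_b)=\mathbb E\int_0^\zeta(\hat h_b-h)^2\hat S^2 .
$$

The unweighted hazard risk is treated in Proposition 1.

Write $\|\cdot\|$ for the norm of $L^2(0,\infty)$. Define $K_bu(x)=\int k_t(x)u(t)\,dt$ and $\beta_b=K_bf-f$. The function $\beta_b$ is the bias in the absence of censoring. With $\psi(t)=\{4\pi(t+n^{-2})\}^{-1/2}$, put

$$
Q_f=\mathbb E\sum_{j=1}^JW_j^2\psi(U_j),\qquad Q_h=Q_f-\tfrac12\,\mathbb E\,W_J^2\psi(\zeta).
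$$

These numbers depend on $n$, $F$ and $G$, but not on $b$, and $Q_f/2\le Q_h\le Q_f$. Apart from the factor $\psi$, the sum is the reciprocal of the effective sample size of Kish (1965).

## 3 Asymptotic properties

We use one of two assumptions, neither of which involves $G$.

**(A1)** $f\in L^2$ and $\int t^{-1/2}f(t)\,dt<\infty$. For some $t_0\in(0,\tau)$, $f$ has a locally absolutely continuous derivative on $(t_0,\infty)$, and $\int_{t_0}^\infty B^2<\infty$.

**(A2)** $f$ has a locally absolutely continuous derivative on $(0,\infty)$, and $\int_0^\infty B^2<\infty$.

Assumption (A2) implies (A1). The weaker assumption allows jumps and singularities before $t_0$. If $\tau<\infty$, both require $f$ to reach zero smoothly at $\tau$, as in Ouimet (2026). Below, $Z$ stands for $f$ or $h$.

**Theorem 1.** *Assume (A1) and fix $a>0$. Let $n\to\infty$ and $n^{-2}\le b\to0$. Then, uniformly over all censoring distributions with $\bar H(a)\ge a$,*

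$$
\mathrm{IMSE}(\hat Z_b)=\|\beta_b\|^2+b^{-1/2}Q_Z+o\big(\|\beta_b\|^2+b^2+b^{-1/2}Q_Z\big).
$$

*Under (A2), with the same uniformity,*

$$
\mathrm{IMSE}(\hat Z_b)=(1+o(1))\Big(b^2\!\int B^2+b^{-1/2}Q_Z\Big). \tag{2}
$$

Every $G$ with $G(0)<1$ satisfies $\bar H(a)\ge a$ for some $a>0$. By uniformity, $G$ may change with $n$, and follow-up may end before $\tau$. The statement for the density is unchanged if its error is integrated over $[0,\tau]$ only.

The next theorem evaluates the variance term. We set $V=\infty$ where $\bar G=0<f$, and define

$$
R(t)=\frac{S(t)}{\sqrt t\,\bar G(t)} .
$$

**Theorem 2.** *Let $f$ be any density.*

*(a) For all $G$ and all $n\ge2$, $Q_Z$ lies between two positive absolute constants times*

$$
Q^*=\frac1n\int_{\{\bar H\ge1/n\}}\frac{\psi f}{\bar G}\,dt+\int\psi S^2\,d(H^n).
$$

*(b) Fix $G$. If $\int V=\infty$, then $nQ_Z\to\infty$. If $\int V<\infty$, then $nQ_Z$ is bounded if and only if $R(t)$ is bounded as $t\uparrow\tau$, and $nQ_Z\to\int V$ if and only if $R(t)\to0$ as $t\uparrow\tau$.*

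**Corollary 1.** *Assume (A2), fix $G$ with $G(0)<1$, and consider bandwidth sequences with $n^{-2}\le b\to0$.*

*(a) $\mathrm{IMSE}(\hat Z_b)$ has the expansion (1), with finite integrals, for all such sequences if and only if $\int V<\infty$ and $R(t)\to0$ as $t\uparrow\tau$.*

*(b) Some such sequence gives $\mathrm{IMSE}(\hat Z_b)=O(n^{-4/5})$ if and only if $\int V<\infty$ and $R(t)$ is bounded as $t\uparrow\tau$.*

*(c) If $\bar G>0$ on $[0,\tau)$, then $Q_Z\to0$. The asymptotically best such sequence and its error are*

$$
b^*=\Big(\frac{Q_Z}{4\int B^2}\Big)^{2/5},\qquad
\mathrm{IMSE}(\hat Z_{b^*})\sim\frac5{4^{4/5}}\Big(\int B^2\Big)^{1/5}Q_Z^{4/5}.
$$

The condition $R\to0$ holds if $\int f/\bar G<\infty$, because $S(t)/\bar G(t)\le\int_t^\tau f/\bar G$. It does not follow from (A2) and $\int V<\infty$. To see this, take a smooth density $\phi$ supported in $[1,2]$, put $x_j=4^{j^2}$, and let

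$$
f(t)=\sum_{j\ge1}2^{-j}x_j^{-1}\phi(t/x_j),\qquad \bar G=1\text{ on }[0,2),\qquad \bar G=x_j^{-1/2}\text{ on }[2x_{j-1},2x_j).
$$

Both integrals in (1) are finite, but $R(2x_{j-1})=2^{j-1/2}$. Hence (1) fails, and so does the rate $n^{-4/5}$.

Finally, the unweighted hazard formula of Bouezmarni et al. holds on compact intervals under our weaker bandwidth condition.

**Proposition 1.** *Assume (A2), fix $G$ and $T$ with $\bar H(T)>0$, and set $\hat h_b=0$ on $[\zeta,\infty)$. If $n\to\infty$ and $n^{-2}\le b\to0$, then*

$$
\mathbb E\int_0^T(\hat h_b-h)^2=b^2\int_0^T\frac{B^2}{S^2}+n^{-1}b^{-1/2}\int_0^T\frac V{S^2}+o(b^2+n^{-1}b^{-1/2}).
$$

## 4 Application

Bouezmarni et al. simulate two models. In Model A, lifetimes are exponential and censoring is uniform on a bounded interval. Theorem 2(a) shows that $Q_Z$ converges neither to zero nor to infinity along any subsequence. By Theorem 1, the global error is of exact order $b^{-1/2}$, and so it diverges. The cause is the mass placed at $\zeta$.

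In Model B, $S(t)=\exp\{-(t/\lambda)^\alpha\}$ and $\bar G=S^{p/(1-p)}$, where $p\in(0,1)$ is the probability of censoring. Assumption (A1) holds for all $\alpha>1/2$, including their value $1.2$. Assumption (A2) holds for $\alpha=1$ and for $\alpha>3/2$. Put

$$
t_n=\lambda\{(1-p)\log n\}^{1/\alpha},\qquad z=1-p+i\sqrt{p(1-p)},\qquad c_k=\frac{\Gamma(k)^2}{|\Gamma(k+1-z)|^2}.
$$

**Proposition 2.** *In Model B with $\alpha>1/2$,*

$$
Q_f\sim\begin{cases}
n^{-1}\int V,&p<1/2,\\[4pt]
\dfrac{\alpha}{2\alpha-1}\,\dfrac{\log n}{n\sqrt{4\pi t_n}},&p=1/2,\\[10pt]
\Big(c_1+(1-p)\displaystyle\sum_{k\ge2}c_k\Big)\dfrac{n^{-2(1-p)}}{\sqrt{4\pi t_n}},&p>1/2.
\end{cases}
$$

*The same holds for $Q_h$, with $c_1$ replaced by $c_1/2$.*

Suppose that $\alpha=1$ or $\alpha>3/2$, and that $p>1/2$. Corollary 1(c) then gives the best error, with its constant, and the order is

$$
n^{-8(1-p)/5}(\log n)^{-2/(5\alpha)}.
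$$

With the usual choice $b\asymp n^{-2/5}$, the error tends to infinity when $p>9/10$. These are rates for the present estimators, not lower bounds for all estimators.

## Appendix

We first fix notation. The letters $c,C$ denote positive constants that may change from line to line. We call an uncensored observation a death. Almost surely, $\zeta<\tau$ and no death coincides with another observation. The process $M(t)=N(t)-\int_0^tYh$ is a square integrable martingale with predictable variation $\int_0^t Yh$ (Gill, 1980).

Let $w(t)=\tilde S(t-)/Y(t)$ for $t\le\zeta$, and $w(t)=0$ afterwards. A death at $t$ receives the mass $w(t)$. Deaths leave $w$ unchanged and censorings increase it. Thus $w$ is nondecreasing on $[0,\zeta]$, and $w\le W_J\le1$. Put

$$
e=\hat S-S,\qquad \tilde e=\tilde S(\zeta)-S(\zeta),\qquad y(t)=\mathbb E[Y(t)^{-1};Y(t)\ge1].
$$

Since $Y(t)$ is binomial, $y\le2/(n\bar H)$.

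The measure $m=\mathbb E\sum_jW_j^2\,\delta_{U_j}$, where $\delta_u$ is the unit mass at $u$, decomposes as

$$
m=\mu+\nu,\qquad \mu(dt)=\mathbb E[w(t)^2Y(t)]\,h(t)\,dt,\qquad \nu(dt)=\mathbb E[\tilde S(\zeta)^2;\zeta\in dt].
$$

The density of $\mu$ is at most $hy$, and $Q_f=\int\psi\,dm$. Finally, for $\kappa>0$, let

$$
q(t)=\{b(t+b)\}^{-1/2},\qquad D=b^2+\int q\,dm,
$$

$$
I_\kappa(s)=\{t\ge0:\sqrt s-\kappa\sqrt b\le\sqrt t\le\sqrt s\},\qquad
\chi_\kappa(x)=1\{\sqrt\zeta\le\sqrt x+\kappa\sqrt b\}.
$$

Directly from the definitions,

$$
|I_\kappa(s)|\le2\kappa/q(s),\qquad q(t)\le C_\kappa q(s)\quad(t\in I_\kappa(s)). \tag{3}
$$

The first lemma gives $L^2$ versions of the kernel calculations of Chen (2000).

**Lemma 1.** *(a) The operators $K_b$ are uniformly bounded on $L^2$. For $\kappa\ge0$,*

$$
k_t(x)\le Cq(t)e^{-c(\sqrt x-\sqrt t)^2/b},\qquad
\int_{|\sqrt x-\sqrt t|\ge\kappa\sqrt b}k_t(x)^2dx\le Cq(t)e^{-c\kappa^2}. \tag{4}
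$$

*(b) As $t/b\to\infty$, both $\int_0^tk_t^2$ and $\int_t^\infty k_t^2$ are asymptotic to $\frac12(4\pi bt)^{-1/2}$.*

*(c) As $b\to0$, $\beta_b/b\to B$ in $L^2(0,\infty)$ under (A2), and in $L^2(t_1,\infty)$ for each $t_1>t_0$ under (A1).*

**Proof.** For (a) and (b), scaling reduces the problem to $b=1$. Let $x\ge2$ and $v=x-1$. Stirling's lower bound and $\log u\le2(\sqrt u-1)$ give

$$
k_t(x)\le(2\pi v)^{-1/2}e^{-(\sqrt t-\sqrt v)^2}.
$$

Also $\sqrt{1+t}\le\sqrt v\,(2+|\sqrt t-\sqrt v|)$ and $|\sqrt x-\sqrt v|\le1$. This proves the first bound in (4). For $x<2$, it follows from $k_t(x)\le C(1+t)e^{-t}$.

The majorant in (4) has bounded integrals in each variable, so Schur's test bounds $K_b$. Integrating its square gives the second bound. By Stirling's formula, $\sqrt t\,k_t(t+u\sqrt t)$ converges locally uniformly to the standard normal density. Together with (4), this proves (b).

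For (c), let $u\in L^1$ have a locally absolutely continuous derivative, with $v(s)=su''(s)\in L^2$. Then $u'(x)=-\int_x^\infty v(s)s^{-1}ds$, so $u'\in L^2$ by Hardy's inequality. In particular $u$ is bounded, which shows that (A2) implies (A1).

For $x<2b$, the exponential tail of the kernel and the Cauchy–Schwarz inequality give

$$
|K_bu(x)-u(x)|\le C\int|u'(s)|e^{-s/(2b)}ds=o(\sqrt b).
$$

This range therefore contributes $o(b^2)$ to the squared norm.

For $x\ge2b$, the kernel has mean $x$ and variance $bx$. Taylor's formula gives

$$
\frac{K_bu(x)-u(x)}b=\int\frac{\Phi(x,s)}{bs}\,v(s)\,ds,\qquad
\Phi(x,s)=\int_{\{t:\ s\text{ between }x\text{ and }t\}}|t-s|\,k_t(x)\,dt,
$$

and $\int\Phi(x,s)\,ds=bx/2$. On the domain of integration, $(\sqrt t-\sqrt x)^2\ge(\sqrt t-\sqrt s)^2+(\sqrt s-\sqrt x)^2$. For $b=1$, (4) thus bounds $\Phi(x,s)e^{c(\sqrt x-\sqrt s)^2}$ by $C\sqrt s$ if $s\ge1$, and by $Cs^2$ if $s<1$. After scaling,

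$$
\Phi(x,s)/(bs)\le Cq(s)e^{-c(\sqrt x-\sqrt s)^2/b}.
$$

The corresponding operators are uniformly bounded on $L^2$. Applied to $v\in C_c(0,\infty)$, they converge to $v/2$ in $L^2$, because $\Phi(x,\cdot)/b$ has mass $x/2$ and concentrates at $x$. By density, the same holds for all $v\in L^2$.

Under (A2), take $u=f$. Under (A1), take $u=\phi f$, where $\phi$ is smooth, vanishes on a neighborhood of $[0,t_0]$ and equals one on a neighborhood of $[t_1,\infty)$. By (4), the norm of $K_b((1-\phi)f)$ on $(t_1,\infty)$ is $O(e^{-c/b})$. ∎

The second lemma controls the Kaplan–Meier error by $m$, for any $F$ with a density and any $G$. It starts from the martingale identity of Gill (1980).

**Lemma 2.** *(a) If $\phi\ge0$ is bounded and $\phi\sqrt S$ is nonincreasing, then*

$$
\mathbb E\,\phi(\zeta)\tilde e^2+\tfrac32\,\mathbb E\int_0^\zeta\phi he^2\le\int\phi\,d\mu .
$$

*(b) If $\phi\ge0$ is bounded and nonincreasing, then both $\mathbb E\,\phi(\zeta)S(\zeta)^2$ and $\mathbb E\int_0^\infty\phi he^2$ are at most $2\int\phi\,dm$.*

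*(c) For $s\le t<\tau$, we have $\mathbb E\hat S(t)\le S(t)$, $\mathbb E[e(t)^2;t<\zeta]\le\mu[0,t]$, and*

$$
\mathbb E\hat S(t)^2\le2\,\frac{S(t)}{S(s)}\,\{S(s)^2+m[0,s]\}.
$$

*(d) For fixed $G$, the density of $n\mu$ converges to $f/\bar G$ almost everywhere on $\{\bar H>0\}$.*

**Proof.** On $[0,\tau)$, the process

$$
L(t)=\frac{\tilde S(t\wedge\zeta)}{S(t\wedge\zeta)}-1=-\int_0^t\frac wS\,dM
$$

is a martingale with predictable variation $\int_0^tw^2YhS^{-2}$. The product rule gives, for $s<\tau$,

$$
\mathbb E\big[S(s\wedge\zeta)^{3/2}L(s)^2\big]+\tfrac32\,\mathbb E\int_0^{s\wedge\zeta}S^{-1/2}he^2=\int_0^sS^{-1/2}d\mu. \tag{5}
$$

Restricting the first expectation to $\{\zeta\le s\}$ proves (a) for $\phi=S^{-1/2}1_{[0,s]}$. The layer-cake formula for $\phi\sqrt S$ gives the general case.

For (b), use (a), the bound $S(\zeta)^2\le2\tilde S(\zeta)^2+2\tilde e^2$, and

$$
\int_\zeta^\infty\phi he^2=\int_\zeta^\infty\phi fS\le\tfrac12\phi(\zeta)S(\zeta)^2 .
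$$

For (c), restricting (5) to $\{\zeta>s\}$ gives the bound on $e$. The process $\hat S(t)/S(t)=(1+L(t))1\{t<\zeta\}$ is a nonnegative supermartingale. Hence $\mathbb E\hat S(t)\le S(t)$, and

$$
\mathbb E\hat S(t)^2\le\mathbb E\hat S(s)\hat S(t)\le\frac{S(t)}{S(s)}\,\mathbb E\hat S(s)^2 .
$$

Now use $\hat S(s)^2\le2S(s)^2+2e(s)^21\{s<\zeta\}$.

For (d), note that $\mu[0,t]=O(1/n)$ when $\bar H(t)>0$. Thus $\hat S(t)\to S(t)$ in $L^2$. For almost every such $t$, also $n1\{Y(t)\ge1\}/Y(t)\to1/\bar H(t)$ in $L^2$. ∎

The next lemma is where smoothness of $f$ replaces all conditions on the censoring tail.

**Lemma 3.** *Assume (A1) and fix $\kappa>0$. As $b\to0$, uniformly in $n$ and $G$,*

$$
\mathbb E\|he\|^2+\mathbb E\|hw\|^2+\mathbb E\|f\chi_\kappa\|^2+\mathbb E\|\beta_b\chi_\kappa\|^2=o(D).
$$

**Proof.** We begin with an inequality of Landau–Kolmogorov type. For $t_0<t<\tau$, put $\epsilon(t)^2=\int_t^\infty x^2f''(x)^2dx$. On $[t,t+\ell]$, the function $f$ differs from its tangent at $t$ by at most $\ell^{3/2}\epsilon(t)/t$. An affine function is bounded at an endpoint by a constant times its mean absolute value on the interval. Hence

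$$
f(t)\le C\{S(t)/\ell+\ell^{3/2}\epsilon(t)/t\}.
$$

Optimizing in $\ell$ gives $h(t)\le C\epsilon(t)^{2/5}\{tS(t)\}^{-2/5}$, and $\epsilon(t)\to0$ as $t\uparrow\tau$. Given $\eta\in(0,1)$, we can therefore choose $t_1\in(t_0,\tau)$ with

$$
h(t)\le\eta\{(t+1)S(t)\}^{-2/5}\quad(t_1\le t<\tau),\qquad\int_{t_1}^\infty B^2\le\eta. \tag{6}
$$

Define $t_b$ by $S(t_b)^2q(t_b)=b^2$. The function $S^2q$ is continuous and strictly decreasing on $[0,\tau)$, and $t_b\to\tau$ as $b\to0$. The inequality $\{(t+b)S(t)\}^{-2/5}\le q(t)$ is equivalent to $t\le t_b$, with equality at $t_b$. For small $b$, (6) gives

$$
h\le\eta q\ \text{ on }[t_1,t_b],\qquad
h\le\eta q(t_b)\{S(t_b)/S\}^{2/5}\ \text{ on }[t_b,\tau). \tag{7}
$$

*The interval $[0,t_1]$.* Choose $t_2$ with $S(t_2)=S(t_1)/3$. Since $q(t_2)\asymp b^{-1/2}$, Lemma 2(b) shows that

$$
\omega:=m[0,t_2]+\mathbb P(\zeta\le t_2)=O(\sqrt b\,D).
$$

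Let $t\le t_1$. Lemma 2(c) gives $\mathbb Ee(t)^2\le\omega$. For small $b$, also $\mathbb E\chi_\kappa(t)\le\omega$. For $s\in[t_1,t_2]$, monotonicity gives $w(t)^2\le w(s)^2+1\{\zeta\le t_2\}$. Integrate this against $h(s)\,ds$, whose total mass is $\log3>1$. We get $\mathbb Ew(t)^2\le\omega$.

The functions $h$, $f$ and $\beta_b$ have bounded norms in $L^2[0,t_1]$. All four integrals over $[0,t_1]$ are thus $O(\sqrt b\,D)$. By Lemma 1(c), the rest of the fourth integral is at most $2\eta b^2$ for small $b$. It remains to bound the first three beyond $t_1$.

*The interval $[t_1,t_b]$.* By (7), Lemma 2(b) and the definition of $\mu$, the first two integrals contribute at most $3\eta D$. In the third, $f^2=h^2e^2$ for $t\ge\zeta$, and this part has just been bounded. The remaining points lie in $I_\kappa(s)\cap[t_1,t_b]$, where $s=\zeta\wedge t_b$.

On this interval, (3) and (7) give $h\le C_\kappa\eta q(s)$. The integral of $h$ over it is then at most $C_\kappa$, so $S\le C_\kappa S(s)$ there. Consequently the integral of $f^2$ over it is at most

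$$
C_\kappa\eta\,q(s)S(s)^2\le C_\kappa\eta\{q(\zeta)S(\zeta)^2+b^2\}.
$$

By Lemma 2(b), its expectation is at most $C_\kappa\eta D$.

*The interval $[t_b,\tau)$.* Each integrand is at most $h^2(\hat S^2+S^2)$ almost everywhere. Lemma 2(c) gives

$$
\mathbb E\hat S(t)^2+S(t)^2\le\frac{3D\,S(t)}{S(t_b)q(t_b)}. \tag{8}
$$

By (7), each contribution is at most

$$
3\eta D\,S(t_b)^{-3/5}\int_{t_b}^\tau S^{-2/5}f=5\eta D .
$$

Since $\eta$ is arbitrary, the lemma follows. ∎

The stochastic term from the deaths before $\zeta$ is

$$
\sigma(x)=\int_0^\infty\varphi_t(x)\,dM(t),\qquad\varphi_t(x)=w(t)1\{Y(t)\ge2\}k_t(x).
$$

It is centered, and by (4),

$$
\mathbb E\|\sigma\|^2=\mathbb E\sum_{j<J}W_j^2\|k_{U_j}\|^2\le CD. \tag{9}
$$

The last lemma shows that $\sigma$ is negligible near and beyond $\zeta$.

**Lemma 4.** *Assume (A1) and fix $\kappa>0$. As $b\to0$, uniformly in $n$ and $G$, $\mathbb E\|\sigma\chi_\kappa\|^2=o(D)$.*

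**Proof.** Fix $x$ and put $x^+=(\sqrt x+\kappa\sqrt b)^2$, so that $\chi:=\chi_\kappa(x)=1\{\zeta\le x^+\}$. Let $u_t=\mathbb P(X_1\le x^+\mid X_1>t)$, with $u_t=1$ if $\bar H(t)=0$.

Given the history up to $t\le x^+$, the conditional mean of $\chi$ is $u_t^{Y(t+)}$. At a death, $Y(t+)=Y(t)-1$. At almost every time, $Y(t+)=Y(t)$. For predictable $\theta$ with $\mathbb E\int|\theta|Yh<\infty$, optional projection therefore gives

$$
\mathbb E\,\chi\!\int\theta\,dN=\mathbb E\int_0^{x^+}\!\theta u^{Y-1}Yh,\qquad
\mathbb E\,\chi\!\int\theta Yh=\mathbb E\int_0^{x^+}\!\theta u^{Y}Yh. \tag{10}
$$

Let $\sigma_t=\int_0^t\varphi\,dM$ and $\sigma^*(x)=\sup_t|\sigma_t|$. Then

$$
\sigma(x)^2=2\int\sigma_{t-}\varphi\,dM+\int\varphi^2dN .
$$

Since $Yu^{Y-1}(1-u)\le1$, (10) gives

$$
\Big|\mathbb E\,\chi\!\int\sigma_{t-}\varphi\,dM\Big|\le\mathbb E\big[\sigma^*(x)\,K_b(hw)(x)\big].
$$

The integral of the right side over $x$ is at most $C(\mathbb E\|\sigma\|^2\,\mathbb E\|hw\|^2)^{1/2}$, by Doob's inequality and Lemma 1(a). This is $o(D)$ by (9) and Lemma 3.

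For $Y\ge2$ and $0<\varepsilon<1$, we have $u^{Y-1}\le\varepsilon+u^Y/\varepsilon$. Using both identities in (10) and integrating over $x$, we bound the contribution of $\int\varphi^2dN$ by

$$
C\varepsilon D+\varepsilon^{-1}\,\mathbb E\int_0^\zeta w(t)^2Y(t)h(t)\,\|k_t\chi_\kappa\|^2dt. \tag{11}
$$

Fix $\kappa'>0$ and let $I=I_{\kappa+\kappa'}(\zeta)$. If $t<\zeta$ lies outside $I$, then (4) gives $\|k_t\chi_\kappa\|^2\le Cq(t)e^{-c\kappa'^2}$. These points contribute at most $Ce^{-c\kappa'^2}D$ to the expectation in (11).

On $I$, we have $w^2Y\le W_J\hat S$ almost everywhere, and $h\hat S\le h|e|+f\chi_{\kappa+\kappa'}$. By (3) and the Cauchy–Schwarz inequality, the contribution of $I$ is at most

$$
C_{\kappa,\kappa'}\,\mathbb E\Big[W_Jq(\zeta)\int_Ih\hat S\Big]
\le C_{\kappa,\kappa'}\{\mathbb EW_J^2q(\zeta)\}^{1/2}\{\mathbb E\|he\|^2+\mathbb E\|f\chi_{\kappa+\kappa'}\|^2\}^{1/2}.
$$

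This is $o(D)$ by Lemma 3. Let $b\to0$, then $\kappa'\to\infty$, and then $\varepsilon\to0$. ∎

**Proof of Theorem 1.** Put $d=W_Jk_\zeta$, $\xi=\hat f_b-d-f$ and $D'=D+\|\beta_b\|^2$. We have $\hat f_b-d=\int\varphi\,dN$. Almost everywhere, $wY1\{Y\ge2\}=S+e-w1\{Y=1\}$. Hence

$$
\xi=\beta_b+\sigma+K_b\big(he-hw1\{Y=1\}\big).
$$

By Lemmas 1(a) and 3, the last term has mean squared norm $o(D)$. Since $\sigma$ is centered, Lemmas 3 and 4 give, for each fixed $\kappa$,

$$
\mathbb E\|\xi\|^2=\|\beta_b\|^2+\mathbb E\|\sigma\|^2+o(D'),\qquad\mathbb E\|\xi\chi_\kappa\|^2=o(D). \tag{12}
$$

By (4), $\mathbb E\|d\|^2\le CD$ and $\mathbb E\|d(1-\chi_\kappa)\|^2\le Ce^{-c\kappa^2}D$. Splitting according to $\chi_\kappa$, we obtain

$$
\mathbb E\int|\xi d|\le o(D)+Ce^{-c\kappa^2}D' .
$$

As $\kappa$ is arbitrary, the left side is $o(D')$. With (9) and (12), this proves

$$
\mathrm{IMSE}(\hat f_b)=\|\beta_b\|^2+\int\|k_t\|^2\,m(dt)+o(D'). \tag{13}
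$$

On $[0,\zeta)$ we have $\hat S(\hat h_b-h)=\xi+d-he$. Moreover $1\{x\ge\zeta\}\le\chi_\kappa(x)$. The same estimates therefore give

$$
\mathrm{IMSE}(\hat h_b)=\|\beta_b\|^2+\int\|k_t\|^2\,m(dt)-\mathbb E\,W_J^2\!\int_\zeta^\infty k_\zeta^2+o(D'). \tag{14}
$$

Both expansions are uniform in $n$ and $G$.

Since $b\ge n^{-2}$, we have $q\le\sqrt{4\pi}\,b^{-1/2}\psi$, and so $D\le b^2+Cb^{-1/2}Q_f$. Choose $t<\tau$ with $F(t)>0$. There are at most $n$ atoms, so Lemma 2(c) gives

$$
m[0,t]\ge\mathbb E\hat F(t)^2/n\ge F(t)^2/n .
$$

Thus $Q_f\ge c/n$, uniformly in $G$. If $\bar H(a)\ge a$, then for fixed $\ell$ and small $b$,

$$
\int_{[0,\ell b]}\psi\,dm\le\frac C{na^2}\int_0^{\ell b}t^{-1/2}f(t)\,dt+n(1-a)^n=o(1/n).
$$

For $t>\ell b$, Lemma 1(b) shows that $\|k_t\|^2$ and $2\int_t^\infty k_t^2$ equal $b^{-1/2}\psi(t)$ up to a relative error that vanishes as $\ell\to\infty$. Substitution in (13) and (14) proves the first assertion. Lemma 1(c) gives (2), since $\int B^2>0$ for any density satisfying (A2).

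It remains to justify the remark about integrating over $[0,\tau]$ when $\tau<\infty$. By (12), it suffices to show that $\mathbb E\int_\tau^\infty d^2=o(D)$. Fix $\varepsilon\in(0,1)$ and choose $s$ with $S(s)=\varepsilon S(t_b)$. By (8), the event $\{\zeta>s\}$ contributes at most $Cq(t_b)\mathbb E\hat S(s)^2\le C\varepsilon D$.

By (6), the derivative of $S^{2/5}$ tends to zero at $\tau$. Thus $\sqrt b\asymp S(s)^{2/5}=o(\tau-s)$. By (4), the event $\{\zeta\le s\}$ contributes $o(D)$. ∎

**Proof of Theorem 2.** For $\phi$ as in Lemma 2(a), put

$$
A(\phi)=\int\phi\,d\mu=\mathbb E\int_0^\zeta\frac{\phi h\hat S^2}Y,\qquad
A_0(\phi)=\mathbb E\int_0^\zeta\frac{\phi hS^2}Y=\int\phi fSy .
$$

Let $E_n=\mathbb E\,\psi(\zeta)S(\zeta)^2=\int\psi S^2d(H^n)$. Minkowski's inequality and Lemma 2(a) give

$$
\big|\sqrt{A(\phi)}-\sqrt{A_0(\phi)}\big|\le\sqrt{\tfrac23A(\phi)},\qquad
\Big|\Big(\int\psi\,d\nu\Big)^{1/2}-\sqrt{E_n}\Big|\le\{\mathbb E\,\psi(\zeta)\tilde e^2\}^{1/2}\le\sqrt{A(\psi)}. \tag{15}
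$$

Hence $A(\phi)\asymp A_0(\phi)$ and $Q_Z\asymp A_0(\psi)+E_n$, with absolute constants.

(a) Where $n\bar H\ge1$, we have $y\asymp1/(n\bar H)$ almost everywhere. The lower bound follows from $y\ge\mathbb P(Y\ge1)^2/\mathbb EY$. Where $n\bar H(t)<1$, we have $y(t)\le1$ and $\mathbb P(\zeta\le t)\ge1/4$. The contribution of this second set to $A_0(\psi)$ is at most

$$
4\,\mathbb E\int_\zeta^\infty\psi fS\le2E_n .
$$

This proves (a).

(b) If $\bar G(s)=0$ for some $s<\tau$, then $\int V=\infty$ and $E_n\ge\psi(s)S(s)^2$, so $nQ_Z\to\infty$. If $\bar G>0$ on $[0,\tau)$ and $\int V=\infty$, use (a) and monotone convergence.

Suppose now that $\int V<\infty$. For $s<\tau$, put $\ell_s=\min\{1,(S(s)/S)^{1/2}\}$. The function $\psi\ell_s$ is admissible in Lemma 2(a) and equals $\psi$ on $[s,\tau)$. By (15) and dominated convergence,

$$
\sup_n\,nA(\psi\ell_s)\le C\int\ell_sV\longrightarrow0\qquad(s\uparrow\tau). \tag{16}
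$$

On $[0,s]$, the density of $n\psi\,d\mu$ is at most $2V/S(s)^2$. Lemma 2(d) and (16) therefore give $nA(\psi)\to\int V$.

Consider $\mathbb E\,\psi(\zeta)\tilde e^2$ and $\mathbb E[W_J^2\psi(\zeta);\ \zeta\text{ is a death}]$. Each is at most $nH(s)^n+A(\psi\ell_s)$, so both are $o(1/n)$. It follows from (15) that

$$
nQ_Z=\int V+\gamma_Z\big(\sqrt{nE_n}+o(1)\big)^2+o(1),\qquad\gamma_f=1,\quad\gamma_h=\tfrac12 .
$$

It remains to compare $nE_n$ with $R$. We have $\psi S^2\le R\bar H$. By exchangeability, $\mathbb E\bar H(\zeta)\le1/(n+1)$. For each $s<\tau$, the event $\{\zeta\le s\}$ contributes at most $n^2H(s)^n$ to $nE_n$. Hence

$$
\limsup_n nE_n\le\limsup_{t\uparrow\tau}R(t).
$$

Conversely, for $t$ close to $\tau$, take $n=\lfloor1/\bar H(t)\rfloor$. Then $\mathbb P(\zeta\le t)\ge1/4$, and

$$
nE_n\ge n\psi(t)S(t)^2/4\ge cR(t).
$$

This $n$ tends to infinity as $t\uparrow\tau$. Both equivalences follow. ∎

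**Proof of Corollary 1.** The minimum over $b>0$ of $b^2\int B^2+b^{-1/2}Q_Z$ is attained at $b^*$ and has the value displayed in (c). Parts (a) and (b) now follow from (2) and Theorem 2(b). For necessity in (a) and sufficiency in (b), take $b=n^{-2/5}$.

If $\bar G>0$ on $[0,\tau)$, the first term of $Q^*$ tends to zero by dominated convergence. For each $s\in(0,\tau)$, the second is at most $nH(s)^n+s^{-1/2}S(s)^2$, so it also tends to zero. Thus $b^*\to0$. Since $Q_Z\ge c/n$, eventually $b^*\ge n^{-2}$. ∎

**Proof of Proposition 1.** Choose $T'>T$ with $\bar H(T')>0$. By Lemma 2(c), $\sup_{t\le T'}\mathbb Ee(t)^2=O(1/n)$. By (4), $k_t(x)=O(e^{-c/b})$ uniformly for $x\le T$ and $t>T'$. On $[0,T]$, therefore,

$$
\hat f_b-h\hat S=\beta_b+\int_0^{T'}k_t\,w(t)\,dM(t)+r,
$$

where

$$
r=K_b(he1_{[0,T']})-he+\tilde S(\zeta)k_\zeta1\{\zeta\le T'\}+O(e^{-c/b}).
$$

Thus $\mathbb E\int_0^Tr^2=O(1/n)+o(b^2)$.

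By Lemma 1, for $t\notin\{0,T\}$,

$$
\sqrt b\int_0^Tk_t^2S^{-2}\longrightarrow(4\pi t)^{-1/2}S(t)^{-2}1\{t<T\},
$$

and the left side is at most $Ct^{-1/2}$. Lemmas 1(c) and 2(d), with dominated convergence, give the asserted expansion for $\mathbb E\int_0^T(\hat f_b-h\hat S)^2/S^2$.

We must replace $S$ by $\hat S$ in the denominator. The quadratic variation of $L$ at $T$ is at most $C/(1+Y(T))$. By Burkholder's inequality, for each $\eta>0$ the event

$$
\{\zeta>T,\ \sup_{t\le T}|\hat S(t)/S(t)-1|\le\eta\}
$$

fails with probability $O(n^{-k})$ for every $k$. Both losses are bounded by a fixed power of $n$, since $\hat f_b\le Cn^2$ and $\hat S\ge1/n$ on $[0,\zeta)$. The exceptional event is thus negligible. Let $\eta\to0$. ∎

**Proof of Proposition 2.** For $p<1/2$, we have $\int V<\infty$ and $R\to0$, so Theorem 2(b) applies.

Let $p\ge1/2$. In this model the indicators $\delta_i$ are Bernoulli$(1-p)$ variables independent of the $X_i$. This makes moments explicit, as in Chen, Hollander and Langberg (1982). Note that $\mathbb E(1-\delta_1/j)^2=|j-z|^2/j^2$. The mass at the $k$th largest observation therefore has second moment

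$$
\frac{\pi_k}{k^2}\prod_{j=k+1}^n\frac{|j-z|^2}{j^2}=\pi_kc_k\,\frac{|\Gamma(n+1-z)|^2}{\Gamma(n+1)^2},
$$

where $\pi_1=1$ and $\pi_k=1-p$ for $k\ge2$. The last ratio is asymptotic to $n^{-2(1-p)}$, and $c_k\sim k^{-2p}$.

That observation is independent of its mass. It is distributed as $\lambda\{(1-p)\Sigma_k\}^{1/\alpha}$, where $\Sigma_k=\sum_{j=k}^n\mathcal E_j/j$ and the $\mathcal E_j$ are independent standard exponential variables. Put $\ell_k=\sum_{j=k}^n1/j$ and $\gamma=1/(2\alpha)<1$.

Jensen's inequality gives $\mathbb E(\Sigma_k/\ell_k)^{-s}\le\Gamma(1-s)$ for $0<s<1$. Also $\operatorname{Var}\Sigma_k\le\pi^2/6$. Hence the mean of $\psi$ at this observation is always $O(\ell_k^{-\gamma})$. By uniform integrability, it is asymptotic to

$$
(4\pi\lambda)^{-1/2}\{(1-p)\ell_k\}^{-\gamma}\qquad\text{as }\ell_k\to\infty .
$$

Since $\ell_k-\ell_{k+1}=1/k$, comparison with an integral gives

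$$
\sum_{k\le n}k^{-1}\ell_k^{-\gamma}\sim\frac{(\log n)^{1-\gamma}}{1-\gamma}.
$$

The terms with $k$ bounded or $\ell_k$ bounded contribute $O(1)$. This proves the case $p=1/2$.

For $p>1/2$, we have $\sum_kc_k<\infty$, and

$$
\sum_{\sqrt n<k\le n}c_k\ell_k^{-\gamma}=O(n^{1/2-p}\log n)=o((\log n)^{-\gamma}).
$$

For $k\le\sqrt n$, we have $\ell_k\ge\frac12\log n$, and $\ell_k\sim\log n$ for each fixed $k$. Dominated convergence gives the stated constant. Passing from $Q_f$ to $Q_h$ halves the term $k=1$. ∎
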